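# Kernel Estimation and Splines of Higher Degree: the Limits of Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** For equidistant design, an estimator with a symmetric, compactly supported kernel coincides at interior design points with a filter in the Demmler–Reinsch basis of piecewise linear splines. We determine how much of this survives for natural splines of degree $2p-1\ge3$ on the same design, allowing arbitrary bounded filtering coefficients. Let $h\to0$ and $q=p/(p-1)$.

First, among consistent filters with at most $1/h$ degrees of freedom, the least possible influence of the data in one interval on the estimate in a disjoint interval lies between $\exp(-Ch^{-q})$ and $\exp(-ch^{-q})$, provided $nh^q\to\infty$.

Second, take a symmetric kernel of bounded variation with finite moments, and suppose $r$ is the first index not divisible by $2p$ at which its moment is nonzero. If $nh^{r+1}\to\infty$, the distance on an interior interval from the kernel estimator to the nearest spline filter has exact order $h^r$. In particular, at the usual bandwidth no cubic spline filter reproduces the leading bias of such a kernel of second order.

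*Keywords:* Effective kernel, Demmler–Reinsch basis, natural boundary conditions, locality, propagation of smallness, lower bound.

## 1. Introduction

A kernel estimator needs only the observations near the point of estimation, and its bias is governed by the derivatives of the curve at that point. One reason for seeking the effective kernel of a spline smoother is to carry these two properties over to splines.

Silverman (1984) found the effective kernel of the cubic smoothing spline. Härdle and Nussbaum (1994) went in the opposite direction. For piecewise linear splines and equidistant design, they showed that essentially every symmetric kernel is the effective kernel of a filter in the spline basis, and they conjectured the same for arbitrary degree. Their notion of equivalence is local convergence of the rescaled weights. We ask how far it can be strengthened when the degree is at least three. We shall find that both properties above meet an obstruction, and we determine its order in each case.

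Consider observations
$$Y_k=m(x_k)+\varepsilon_k,\qquad x_k=(k-1/2)/n,\qquad k=1,\dots,n .$$
Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L_2(0,1)$, and $W$ for the Sobolev space $W_2^p(0,1)$. Let $\langle f,g\rangle_n=n^{-1}\sum_kf(x_k)g(x_k)$, with norm $\|\cdot\|_n$. The Demmler–Reinsch basis consists of natural splines $\psi_{1n},\dots,\psi_{nn}$ of degree $2p-1$ with knots $x_k$. They are orthonormal for $\langle\cdot,\cdot\rangle_n$ and satisfy
$$(D^p\psi_{jn},D^pv)=\lambda_{jn}^{2p}\langle\psi_{jn},v\rangle_n,\qquad v\in W, \tag{1.1}$$
where $0=\lambda_{1n}=\dots=\lambda_{pn}<\lambda_{p+1,n}\le\dots\le\lambda_{nn}$. A *filter* is any bounded real array $(c_{jn})$. Its spline smoother is
$$SY=\sum_{j=1}^nc_{jn}\langle Y,\psi_{jn}\rangle_n\psi_{jn}. \tag{1.2}$$
We regard $S$ as an operator on values at the design points, and take operator norms with respect to $\|\cdot\|_n$. Multiplication by the indicator of a set $I$ is denoted by $1_I$. Unless stated otherwise,
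$$p\ge2,\qquad q=p/(p-1),\qquad h=h_n\to0 .$$

Our first result concerns remote observations. Let $I,J$ be disjoint closed intervals of positive length in $(0,1)$. The influence of the data in $J$ on the estimate in $I$ is $\|1_IS1_J\|$. For an estimator with compactly supported kernel it is eventually zero. Suppose only that
$$c_{jn}\to1\ \text{ for each fixed }j,\qquad\sum_jc_{jn}^2\le 1/h\ \text{ for large }n. \tag{1.3}$$
The first condition expresses consistency. The second bounds the degrees of freedom: for uncorrelated errors of unit variance, it says that the average variance is at most $1/(nh)$. Theorem 1 shows that, if $nh^q\to\infty$, every such filter eventually has
$$\|1_IS1_J\|\ge\exp(-Ch^{-q}),$$
and that an explicit filter attains $\exp(-ch^{-q})$. For cubic splines the barrier is $\exp(-C/h^2)$.

Our second result concerns a given symmetric kernel $K$ of bounded variation with finite moments $\mu_k=\int t^kK(t)\,dt$. Suppose $r$ is the least index not divisible by $2p$ with $\mu_r\ne0$. Theorem 2 shows that, if $nh^{r+1}\to\infty$, the best approximation of the kernel estimator on $I$ by a smoother (1.2) has exact order $h^r$. One fixed analytic regression function gives the lower bound for all filters. For nonnegative kernels $r=2$, so the discrepancy is as large as the bias itself.

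Both obstructions originate in the natural boundary conditions, yet both are present on every interior interval. They do not contradict local convergence of the weights.

Earlier bounds on spline weights concern particular filters. For the classical smoothing spline, Messer (1991), Messer and Goldstein (1993) and Nychka (1995) give kernel approximations and exponential bounds, corresponding to $\exp(-c/h)$ at a fixed distance. Schwarz and Krivobokova (2016) treat periodic penalized splines through an explicit Demmler–Reinsch basis. For heat semigroups of order $2p$, the estimates of Davies (1995) correspond to $\exp(-ch^{-2p/(2p-1)})$. The filter in Theorem 1 decays faster than all of these, and we know of no earlier lower bound valid for all filters.

Two results from analysis are also close. The decay of a single kernel on the line with many vanishing moments is restricted by Müntz-type theorems such as that of Fuchs (1946). Russell (1988) showed that the square root of the beam operator in general differs from $-D^2$ by a nonlocal term; see also Yao and Feng (1996). This is the phenomenon behind the case $p=r=2$ of Theorem 2.

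Positive constants $c,C$ may change from line to line. They depend only on $p$, the fixed sets under consideration, and $K$. The meaning of "large $n$" may also depend on the filter and the bandwidths.

## 2. The continuous problem

Let $L=(-D^2)^p$ on $[0,1]$, with boundary conditions
$$D^k\psi(0)=D^k\psi(1)=0,\qquad p\le k\le2p-1. \tag{2.1}$$
Let $\psi_j$ be its real orthonormal eigenfunctions and $\lambda_j^{2p}$ its eigenvalues in increasing order. The first $p$ eigenfunctions span the space $\mathcal P$ of polynomials of degree less than $p$.

We first describe the idea of Theorem 1. Any weight function $H(x,y)=\sum c_j\psi_j(x)\psi_j(y)$ satisfies $(\partial_y^{2p}-\partial_x^{2p})H=0$. For $p=1$ this is the wave equation, whose solutions may well vanish on open sets. For $p\ge2$ the operator has elliptic factors. Put
$$\omega=e^{i\pi/p},\qquad\zeta=\omega^{p-1}=e^{i\pi/q},\qquad P=\sum_{k=0}^{2p-1}\zeta^k\partial_x^k\partial_y^{2p-1-k}.$$
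Since $(\partial_y-\zeta\partial_x)P=\partial_y^{2p}-\partial_x^{2p}$, the function $PH$ is holomorphic in $z=x+\zeta y$ on the rhombus
$$\Omega=\{x+\zeta y:\ 0<x,y<1\}.$$
The angle of $\Omega$ at the origin is $\pi/q$. Smallness of order $e^{-\Lambda}$ on a disc persists up to a distance of about $\Lambda^{-1/q}$ from such a corner. On the other hand, (1.3) will force $PH$ to be large at a distance of order at least $h$ from the corner. Comparing the two distances suggests $\Lambda\le Ch^{-q}$.

The proofs need two facts about $L$.

**Lemma 2.1.** *For $j>p$ the eigenvalue $\lambda_j^{2p}$ is simple. If $r\ge1$ is not divisible by $2p$, then $\psi_j$ and $D^r\psi_j$ are linearly independent on every interval.*

*Proof.* Let $\psi$ be a real eigenfunction with eigenvalue $\lambda^{2p}>0$. The function
$$E=\sum_{k=0}^{2p-1}(-1)^k\psi^{(k)}\psi^{(2p-k)}$$
has derivative $\psi\psi^{(2p+1)}-\psi^{(2p)}\psi'=0$. By (2.1), $E(0)=(-1)^p\lambda^{2p}\psi(0)^2$. Integration by parts shows that each of the $2p$ terms has integral $(-1)^p\lambda^{2p}\|\psi\|^2$. Thus $\psi(0)^2=2p\|\psi\|^2$. No eigenfunction vanishes at $0$, so the eigenvalue is simple.

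Now $\psi$ is a combination of the functions $\exp(i\omega^a\lambda x)$, $0\le a<2p$. If $\psi$ and $D^r\psi$ are dependent, then $\omega^{ar}$ has the same value for all $a$ that occur. The same then holds for $\omega^{ad}$, where $d=\gcd(r,2p)\le p$. So $D^p\psi$ solves a homogeneous linear equation of order $d$, with zero initial data by (2.1). This gives $D^p\psi=0$, a contradiction. ∎

Summing a geometric series, we find
$$P\,e^{i\lambda(\omega^ax+\omega^by)}=\begin{cases}2p\,(i\lambda\omega^b)^{2p-1}e^{i\lambda\omega^a(x+\zeta y)},&b\equiv a+p-1\pmod{2p},\\0,&\text{otherwise.}\end{cases} \tag{2.2}$$
For $j>p$ we may therefore define an entire function $u_j$ by
$$u_j(x+\zeta y)=\lambda_j^{-2p}P[\psi_j(x)\psi_j(y)] .$$
By (2.1), every $u_j$ vanishes at the origin. Their sum does not tend to zero there.

**Lemma 2.2.** *The series $\sum_{j>p}u_j$ converges in distributions on $\Omega$ to a polynomial $U_\infty(z)$ of degree less than $2p$, and*
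$$U_\infty(0)=\frac{2(-1)^p}{1+\zeta}.$$

*Proof.* The series converges to $PG$, where $G(x,y)=\sum_{j>p}\lambda_j^{-2p}\psi_j(x)\psi_j(y)$. As a distributional limit of holomorphic functions, $PG$ is holomorphic in $z$.

Let $\Pi$ be the orthogonal projection onto $\mathcal P$, with kernel $\Pi(x,y)$, and let
$$(Vf)(y)=\frac{(-1)^p}{(2p-1)!}\int_0^yf(t)(y-t)^{2p-1}dt .$$
If $f\perp\mathcal P$, then $Vf$ satisfies (2.1) and $LVf=f$. Hence $G$ is the kernel of $(1-\Pi)V(1-\Pi)$. It is a polynomial on each of the triangles $x<y$ and $x>y$. Off the diagonal, for $0\le k<p$,
$$\partial_y^{2p-1-k}G(x,y)=\frac{(-1)^p}{k!}\Big\{(y-x)_+^k-\int_0^y\Pi(x,t)(y-t)^kdt\Big\}. \tag{2.3}$$
Being holomorphic, and polynomial on a triangle, $PG$ is a polynomial in $z$. Off the diagonal $\partial_y^{2p}G=(-1)^{p+1}\Pi$. Since $\Pi$ has total degree at most $2p-2$, we have $P\Pi=0$, so the degree of $PG$ is less than $2p$.

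The right side of (2.3) vanishes for $y=0<x$. By symmetry of $G$, we get $\partial_x^kG(0,y)=0$ for $p\le k\le2p-1$ and $y>0$. Only the terms $k<p$ therefore contribute to $PG(0,y)$. By (2.3) and $(-\zeta)^p=-1$,
$$\lim_{y\downarrow0}PG(0,y)=(-1)^p\sum_{k<p}(-\zeta)^k=\frac{2(-1)^p}{1+\zeta}.\qquad∎$$

## 3. The natural spline basis

The quantities in Theorem 1 can be much smaller than any power of $1/n$, so we cannot simply replace $\psi_{jn}$ by $\psi_j$. We need the exact structure of the discrete basis. We begin with two standard facts; compare Utreras (1983).

**Lemma 3.1.** *We have $\lambda_{jn}\ge cj$ for $p<j\le n$. For fixed $j>p$ we have $\lambda_{jn}\to\lambda_j$ and, with suitable signs, $\|\psi_{jn}-\psi_j\|_W=O(1/n)$.*

*Proof.* Let $pM<n$, and divide $[0,1]$ into $M$ equal intervals. The span of the first $pM+1$ basis functions contains an $f\ne0$ which vanishes, together with its first $p-1$ derivatives, at all left endpoints. Taylor's formula gives $\|f\|_n^2\le2M^{-2p}\|D^pf\|^2$. Hence $\lambda_{pM+1,n}^{2p}\ge M^{2p}/2$.

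Next consider the operator on $W$ which maps $f$ to the solution $u$ of
$$\langle u,v\rangle_n+(D^pu,D^pv)=\langle f,v\rangle_n,\qquad v\in W.$$
Since $|\langle f,v\rangle_n-(f,v)|\le Cn^{-1}\|f\|_W\|v\|_W$, it differs from the compact operator $(1+L)^{-1}$ by $O(1/n)$ in norm. Its nonzero eigenvalues are $(1+\lambda_{jn}^{2p})^{-1}$, with eigenfunctions $\psi_{jn}$. The second claim follows from Lemma 2.1 and the perturbation theory of isolated eigenvalues (Kato 1966, ch. IV). ∎

Let $B$ be the centered cardinal B-spline of order $2p$, which is supported on $[-p,p]$. Poisson summation gives (Schoenberg 1973)
$$\sigma(\theta):=\frac{(2-2\cos\theta)^p}{\sum_kB(k)e^{ik\theta}}=\Big(\sum_{k\in\mathbb Z}(\theta+2\pi k)^{-2p}\Big)^{-1}.$$
Near zero we can thus write $\sigma=s^{2p}$, where $s$ is holomorphic, odd, real on the real axis, and
$$s(\theta)=\theta+O(\theta^{2p+1}). \tag{3.1}$$
We write $s^{-1}$ for its local inverse.

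**Lemma 3.2.** *There is $\kappa>0$ such that the following holds for large $n$. Let $j>p$, $\lambda=\lambda_{jn}\le\kappa n$ and $\xi_a=ns^{-1}(\omega^a\lambda/n)$. Then*
$$\psi_{jn}(x_k)=\sum_{a=0}^{2p-1}A_ae^{i\xi_ax_k},\qquad k=1,\dots,n,$$
*with coefficients satisfying*
$$\max_{0\le x\le1}|A_ae^{i\xi_ax}|\le C,\qquad\Big|\sum_aA_a\omega^{al}\Big|\le C\lambda/n\quad(p\le l\le2p-1). \tag{3.2}$$

*Proof.* Continue $\psi=\psi_{jn}$ to the line by its two outer polynomial pieces, and put $v_k=\psi((k-1/2)/n)$ for $k\in\mathbb Z$. By (1.1),
$$(-1)^pD^{2p}\psi=\lambda^{2p}n^{-1}\sum_{l=1}^nv_l\delta_{x_l}. \tag{3.3}$$
Integrate this against $B(n(x-x_k))$. With $\nabla^2$ the second central difference, we obtain
$$(-\nabla^2)^pv_k=(\lambda/n)^{2p}\sum_{l\in\mathbb Z}B(k-l)v_l,\qquad p\le k\le n-p+1. \tag{3.4}$$
This recurrence has order $2p$, and the $2p$ distinct numbers $e^{i\xi_a/n}$ are its characteristic roots. The representation follows.

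Put $\beta_a=\max_{[0,1]}|A_ae^{i\xi_ax}|$ and $\beta=\max_a\beta_a$. Since $D^p\psi=0$ to the left of $x_1$, (3.3) gives $|D^p\psi|\le C\beta\lambda^{2p}n^{-p}$ on $[x_1,x_{2p}]$. So the forward differences $\Delta^lv_1$, $p\le l\le2p-1$, are $O(\beta(\lambda/n)^{2p})$. The representation also gives
$$\Delta^lv_1=(i\lambda/n)^l\Big\{\sum_aA_a\omega^{al}+O(\beta\lambda/n)\Big\}.$$
Consequently
$$\Big|\sum_aA_a\omega^{al}\Big|\le C\beta\lambda/n,\qquad p\le l\le2p-1. \tag{3.5}$$

It remains to bound $\beta$. The frequencies $\xi_0=-\xi_p$ are real, and $A_p=\overline{A_0}$. For $0<a<p$ we have $\operatorname{Im}\xi_a\ge c\lambda$, so $\beta_a=|A_a|$. For $p<a<2p$ we have $\operatorname{Im}\xi_a\le-c\lambda$, so $|A_a|\le\beta e^{-c\lambda}$. The Vandermonde matrix $(\omega^{al})$, $0<a<p$, $p\le l\le2p-2$, is invertible. Hence (3.5) yields
$$\beta_a\le C|A_0|+C(\kappa+e^{-c\lambda})\beta,\qquad0<a<p .$$
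The reflection $x\mapsto1-x$ gives the same bound for $p<a<2p$. Thus $\beta\le C|A_0|$ if $\kappa$ is small and $\lambda$ exceeds a constant $\lambda_*$.

On $[1/3,2/3]$ the sum of the two oscillating terms has design norm at least $c|A_0|$, while the other terms are $O(\beta e^{-c\lambda})$. After enlarging $\lambda_*$, the normalization $\|\psi\|_n=1$ gives $\beta\le C$.

In the remaining range $c\le\lambda\le\lambda_*$, the design Gram matrices of the exponentials converge uniformly to nonsingular matrices. Again $\beta\le C$. ∎

For these $j$ define
$$\tilde\psi_{jn}(x)=\sum_aA_ae^{i\omega^a\lambda x},\qquad d_{jn}=\max_a|\xi_a-\omega^a\lambda|\le C\lambda(\lambda/n)^{2p}. \tag{3.6}$$
For $j\le p$ let $\tilde\psi_{jn}$ be the polynomial $\psi_{jn}$, and let $d_{jn}=0$. For fixed $j>p$ the $A_a$ are bounded, and by Lemma 3.1 every limit point represents $\psi_j$. Hence $\tilde\psi_{jn}\to\psi_j$ locally uniformly in $\mathbb C$.

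Formula (2.2) applies exactly to the functions $\tilde\psi_{jn}$. The next lemma passes from $\psi_{jn}$ to $\tilde\psi_{jn}$ by a local operation which does not depend on $j$. For complex vectors, $\langle\cdot,\cdot\rangle_n$ is understood bilinearly.

**Lemma 3.3.** *Let $\Lambda\to\infty$ and $\Lambda/n\to0$. Fix $\delta>0$ and $x_*$ with $[x_*-\delta,x_*+\delta]\subset(0,1)$. For large $n$ and every complex $x$ with $|x-x_*|\le\delta$, there is a vector $f_x$ supported in this interval such that*
$$\|f_x\|_n\le e^{60\delta\Lambda},\qquad|\langle f_x,\psi_{jn}\rangle_n-\tilde\psi_{jn}(x)|\le e^{-4\delta\Lambda}\quad\text{whenever }\lambda_{jn}\le\Lambda .$$

*Proof.* Let $\nu=\lfloor n/(100\Lambda)\rfloor$, $\tau=\nu/n$ and $g(\xi)=ns(\xi/n)$. Let $t$ be one of $\nu$ consecutive design points within $\tau$ of $x_*$. For $|w|\le1/10$ define
$$\xi=\frac{\log(1+w)}{i\tau},\qquad E_t(w)=\exp\{ig(\xi)x-i\xi t\}.$$
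For large $n$ we have $|\xi|\le11\Lambda$, and $g(\xi)-\xi=o(\Lambda)$ by (3.1). Hence $|E_t|\le e^{12\delta\Lambda}$.

Write the Taylor polynomial of $E_t$ of degree $M=\lceil15\delta\Lambda\rceil$ as $\sum_{l=0}^M\alpha_{lt}(1+w)^l$. By Cauchy's estimates,
$$\sum_l|\alpha_{lt}|\le2\cdot20^Me^{12\delta\Lambda}\le40e^{57\delta\Lambda},$$
and the remainder on $|w|\le1/40$ is at most $4^{-M}e^{12\delta\Lambda}\le e^{-8\delta\Lambda}$. If $|\xi|\le2\Lambda$, then $w=e^{i\xi\tau}-1$ lies in this smaller disc. Therefore
$$\Big|\sum_l\alpha_{lt}e^{i\xi(t+l\tau)}-e^{ig(\xi)x}\Big|\le e^{-8\delta\Lambda}|e^{i\xi t}| .$$
Apply this with $\xi=\xi_a$, for which $g(\xi_a)=\omega^a\lambda$. By (3.2), for $j>p$,
$$\Big|\sum_l\alpha_{lt}\psi_{jn}(t+l\tau)-\tilde\psi_{jn}(x)\Big|\le Ce^{-8\delta\Lambda}.$$
For $j\le p$ the left side is zero. Indeed, $\sum_l\alpha_{lt}e^{i\xi(t+l\tau)}=e^{i\xi x}+O(\xi^p)$ as $\xi\to0$, so the formula is exact on $\mathcal P$.

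Finally average over the $\nu$ choices of $t$. That is, put $f_x(t+l\tau)=\alpha_{lt}/\tau$ at these distinct design points, and $f_x=0$ elsewhere. The norm bound follows from $1/\tau=O(\Lambda)$. The support condition follows from $(M+1)\tau\to0.15\,\delta$. ∎

Let $R=R_\Lambda$ be the classical smoothing spline operator, with coefficients $(1+(\lambda_{jn}/\Lambda)^{2p})^{-1}$. Thus $u=Rf$ solves
$$\langle u,v\rangle_n+\Lambda^{-2p}(D^pu,D^pv)=\langle f,v\rangle_n,\qquad v\in W. \tag{3.7}$$
Put $|w|_\Lambda^2=\|w\|_n^2+\Lambda^{-2p}\|D^pw\|^2$. The following lemma uses the exponential weights of Combes and Thomas (1973).

**Lemma 3.4.** *There are $\kappa,\eta>0$ such that for $1\le\Lambda\le\kappa n$:*

(i) *$\Lambda^{-k}\|D^kw\|\le C|w|_\Lambda$ for $w\in W$ and $0\le k\le p$.*

(ii) *$|e^{bx}Rf|_\Lambda\le2\|e^{bx}f\|_n$ for real $b$ with $|b|\le\eta\Lambda$.*

(iii) *If $Q$ is a polynomial of degree at most $k$ with $|Q|\le1$ on $[0,1]$, and $I_1,I_2$ are intervals at distance $d>0$, then*
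$$\|1_{I_1}Q(R)1_{I_2}\|\le2\cdot20^ke^{-\eta\Lambda d}.$$

*Proof.* For (i), combine $\|w\|\le\|w\|_n+n^{-1}\|Dw\|$ with the interpolation inequality $\Lambda^{-k}\|D^kw\|\le C(\|w\|+\Lambda^{-p}\|D^pw\|)$, and take $\kappa$ small.

For (ii), put $w=e^{bx}Rf$ and $v=e^{bx}w$ in (3.7). This gives
$$\|w\|_n^2+\Lambda^{-2p}\big((D-b)^pw,(D+b)^pw\big)=\langle e^{bx}f,w\rangle_n .$$
By (i), the left side is at least $(1-C\eta)|w|_\Lambda^2$. Choose $\eta$ with $C\eta\le1/2$.

For (iii), Bernstein's bound on the growth of polynomials off an interval gives $|Q(z)|\le20^k$ on $|z|=4$. The coefficient of $z^l$ is therefore at most $20^k4^{-l}$ in modulus. By (ii), $\|e^{bx}Q(R)e^{-bx}\|\le2\cdot20^k$. Take $b=\pm\eta\Lambda$. ∎

## 4. The weight of remote observations

Fix disjoint closed intervals $I,J\subset(0,1)$ of positive length, with midpoints $x_*,y_*$. In the three lemmas of this section the filter satisfies (1.3), and we work along a sequence of values of $n$ for which
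$$\|1_IS1_J\|\le e^{-\Lambda},\qquad\Lambda\to\infty,\qquad\Lambda/n\to0. \tag{4.1}$$

**Lemma 4.1.** *There are $\delta>0$, depending only on $p,I,J$, and numbers $b_{jn}$ with the following properties for large $n$:*

(i) *$b_{jn}=0$ if $\lambda_{jn}>\Lambda$, and $|b_{jn}|e^{2d_{jn}}\le|c_{jn}|$ otherwise.*

(ii) *$b_{jn}\to1$ for each fixed $j$.*

(iii) *For complex $x,y$ with $|x-x_*|\le\delta$ and $|y-y_*|\le\delta$, the function*
$$\tilde H(x,y)=\sum_{\lambda_{jn}\le\Lambda}b_{jn}\tilde\psi_{jn}(x)\tilde\psi_{jn}(y)$$
*satisfies $|\tilde H(x,y)|\le2e^{-\delta\Lambda}$.*

*Proof.* Let $J'$ be the middle third of $J$, and let $k=\lceil\epsilon\Lambda\rceil$. For a small constant $\epsilon>0$, Lemma 3.4 gives $\|1_{J^c}R^k1_{J'}\|\le Ce^{-c\Lambda}$. With $t_j=(\lambda_{jn}/\Lambda)^{2p}$, put
$$b_{jn}=c_{jn}(1+t_j)^{-k}\ \text{ if }t_j\le1,\qquad b_{jn}=0\ \text{ otherwise}.$$
For $t_j\le1$ we have $(1+t_j)^{-k}\le e^{-kt_j/2}$, whereas $d_{jn}\le C\Lambda t_j(\Lambda/n)^{2p}$ by (3.6). This proves (i). For fixed $j$ we have $kt_j\to0$, which proves (ii).

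Let $S'$ be the smoother with coefficients $b_{jn}$. Then $\|S'-SR^k\|\le2^{-k}\|S\|$. Hence, for large $n$,
$$\|1_IS'1_{J'}\|\le\|1_IS1_J\|+\|S\|\big(\|1_{J^c}R^k1_{J'}\|+2^{-k}\big)\le e^{-c_1\Lambda},$$
where $c_1>0$ depends only on $p$ and $J$.

Take $\delta=\min(c_1/121,\,|I|/2,\,|J|/6)$. Let $f_x,f_y$ be the vectors of Lemma 3.3 for the centers $x_*,y_*$. They are supported in $I$ and $J'$, so
$$\Big|\sum_jb_{jn}\langle f_x,\psi_{jn}\rangle_n\langle f_y,\psi_{jn}\rangle_n\Big|=|\langle f_x,S'f_y\rangle_n|\le e^{(120\delta-c_1)\Lambda}\le e^{-\delta\Lambda}.$$
By (3.2) and (3.6), $|\tilde\psi_{jn}|\le e^{2\delta\Lambda}$ on both discs. The sum has $O(\Lambda)$ nonzero terms, by Lemma 3.1. By Lemma 3.3 it therefore differs from $\tilde H(x,y)$ by $O(\Lambda e^{-2\delta\Lambda})$. This proves (iii). ∎

Using (2.2), define entire functions
$$u_{jn}(x+\zeta y)=\lambda_{jn}^{-2p}P[\tilde\psi_{jn}(x)\tilde\psi_{jn}(y)],\qquad U_n=\sum_{0<\lambda_{jn}\le\Lambda}b_{jn}u_{jn}.$$

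**Lemma 4.2.** *The functions $U_n$ have the following properties.*

(i) *$|U_n(z)-U_n(z')|\le Ch^{-1/2}|z-z'|^{1/2}$ on $\overline\Omega$.*

(ii) *$U_n(0)\to0$.*

(iii) *$U_n\to U_\infty$ locally uniformly in $\Omega$.*

(iv) *$|U_n^{(2p)}|\le Ce^{-\delta\Lambda}$ on a fixed disc in $\Omega$.*

*Proof.* Write $\lambda=\lambda_{jn}$, and let $a'=a+p-1$ modulo $2p$. By (2.2),
$$u_{jn}(x+\zeta y)=\frac{2p}{\lambda}\sum_a(i\omega^{a'})^{2p-1}\big[A_ae^{i\lambda\omega^ax}\big]\big[A_{a'}e^{i\lambda\omega^{a'}y}\big]. \tag{4.2}$$
Each bracket is at most $Ce^{d_{jn}}$ in modulus on $[0,1]$. By Lemmas 3.1 and 4.1, on $\overline\Omega$ we have
$$|b_{jn}u_{jn}|\le C|c_{jn}|/j,\qquad|b_{jn}u_{jn}'|\le C|c_{jn}| .$$
As $\Omega$ is convex,
$$|U_n(z)-U_n(z')|\le C\sum_j|c_{jn}|\min(|z-z'|,1/j).$$
The Cauchy–Schwarz inequality and (1.3) now give (i).

Each term of $P[\tilde\psi_{jn}(x)\tilde\psi_{jn}(y)]$ contains a derivative of some order $l\in[p,2p-1]$. At zero this derivative is $O(\lambda^{l+1}/n)$ by (3.2), and the other factor is $O(\lambda^{2p-1-l})$. Hence $|u_{jn}(0)|\le C/n$ and $U_n(0)=O(\Lambda/n)$. This proves (ii).

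Since $\zeta$ is not real, at least one of $\omega^a,\omega^{a'}$ is not real. On compact subsets of $(0,1)$ the corresponding bracket in (4.2) gains a factor $e^{-c\lambda}$. So $|b_{jn}u_{jn}|\le C|c_{jn}|e^{-cj}$ on compact subsets of $\Omega$. For fixed $j$ we have $b_{jn}u_{jn}\to u_j$. Dominated convergence and Lemma 2.2 give (iii).

Finally, $u_{jn}^{(2p)}=(-1)^p\lambda^{2p}u_{jn}$, and $P$ annihilates the terms of $\tilde H$ with $j\le p$. Thus
$$U_n^{(2p)}(x+\zeta y)=(-1)^pP\tilde H(x,y).$$
Now (iv) follows from Lemma 4.1 and Cauchy's estimates. ∎

We next carry the bound (iv) towards the corner along the bisector, whose direction is $\zeta^{1/2}=e^{i\pi/(2q)}$.

**Lemma 4.3.** *Let $t_0=\frac14\sin(\pi/q)$. For large $n$ and $0<t\le t_0$,*
$$|U_n^{(2p)}(t\zeta^{1/2})|\le Ch^{-1/2}t^{1/2-2p}\exp(-c\Lambda t^q).$$

*Proof.* Lemma 4.2(i) and Cauchy's estimates give
$$|U_n^{(2p)}(z)|\le Ch^{-1/2}\operatorname{dist}(z,\partial\Omega)^{1/2-2p}. \tag{4.3}$$
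Start from Lemma 4.2(iv) and apply the three circles theorem along finite chains of discs. On any fixed compact subset of $\Omega$ we obtain
$$|U_n^{(2p)}|\le Ch^{-1/2}e^{-c\Lambda}. \tag{4.4}$$

Consider the translated sector
$$\Sigma_t=\tfrac t2\zeta^{1/2}+\{z:\ 0<\arg z<\pi/q,\ |z|<t_0\}.$$
It lies in $\Omega$, at distance at least $ct$ from $\partial\Omega$. By (4.3), $|U_n^{(2p)}|\le Ch^{-1/2}t^{1/2-2p}$ on its closure. The middle third of its circular arc stays in a compact subset of $\Omega$ independent of $t$. On that third, (4.4) gives the same bound with the additional factor $e^{-c\Lambda}$.

Translation followed by $z\mapsto(z/t_0)^q$ maps $\Sigma_t$ onto the upper half disc, and maps $t\zeta^{1/2}$ to $i(t/(2t_0))^q$. By Hopf's lemma, the harmonic measure of the middle third of the arc at this point is at least $ct^q$. The two constants theorem completes the proof. ∎

These lemmas give the lower bound in our first theorem. For the upper bound we use Chebyshev polynomials, which served to produce operators of finite range in Carne (1985) and Bauerschmidt (2013). Here we apply them to a smoothing spline whose bandwidth is much smaller than $h$.

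**Theorem 1.** *Let $p\ge2$, $q=p/(p-1)$ and $x_k=(k-1/2)/n$. Let $I,J\subset(0,1)$ be disjoint closed intervals of positive length. There are $c,C>0$, depending only on $p,I,J$, such that the following holds whenever $h\to0$ and $nh^q\to\infty$.*

(a) *For every bounded filter satisfying (1.3),*
$$\|1_IS1_J\|\ge\exp(-Ch^{-q})\qquad\text{for all large }n .$$

(b) *There is a filter with values in $[0,1]$, satisfying (1.3), for which*
$$\|1_IS1_J\|\le\exp(-ch^{-q})\qquad\text{for all large }n .$$

*Proof.* (a) Let $\Lambda=\Gamma h^{-q}$ with a constant $\Gamma>0$, and suppose that $\|1_IS1_J\|\le e^{-\Lambda}$ for infinitely many $n$. Then (4.1) holds along these $n$.

Let $T_n$ be the Taylor polynomial of $U_n$ of degree $2p-1$ about $t_0\zeta^{1/2}$. Since $U_\infty$ has degree less than $2p$, Lemma 4.2(iii) gives $T_n(0)\to U_\infty(0)$. Taylor's formula and Lemma 4.3 give
$$|U_n(0)-T_n(0)|\le Ch^{-1/2}\int_0^{t_0}t^{-1/2}e^{-c\Lambda t^q}dt\le Ch^{-1/2}\Lambda^{-1/(2q)}=C\Gamma^{-1/(2q)}.$$
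But $U_n(0)\to0$, whereas $|U_\infty(0)|=2/|1+\zeta|\ge1$. Hence $\Gamma\le C^{2q}$, with $C$ depending only on $p,I,J$. Any larger $\Gamma$ serves as the constant in (a).

(b) Let $\Lambda=\gamma h^{-q}$ and $k=\lceil\epsilon\Lambda\rceil$, with constants $\gamma,\epsilon>0$ to be chosen. The formula
$$Q(\cos^2\alpha)=\cos^2\alpha\,\Big(\frac{\sin k\alpha}{k\sin\alpha}\Big)^2$$
defines a polynomial of degree $k$ with $0\le Q\le1$ on $[0,1]$. Put $S=Q(R_\Lambda)$. Choose $\epsilon$ so that $\epsilon\log20=\frac12\eta\operatorname{dist}(I,J)$. Lemma 3.4 then gives $\|1_IS1_J\|\le Ce^{-c\Lambda}$.

The coefficients of $S$ are $c_{jn}=Q(\cos^2\alpha_j)$, where $\alpha_j=\arctan\{(\lambda_{jn}/\Lambda)^p\}$. For fixed $j$ we have $k\alpha_j=O(\Lambda^{1-p})\to0$, so $c_{jn}\to1$. For $j>p$,
$$c_{jn}\le\min\{1,(k\tan\alpha_j)^{-2}\}\le\min\{1,(N/\lambda_{jn})^{2p}\},\qquad N=\epsilon^{-1/p}\gamma^{1/q}/h .$$
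By Lemma 3.1, $\sum_jc_{jn}^2\le p+CN$. This is at most $1/h$ for small $\gamma$ and large $n$. ∎

If we write $(SY)(x)=n^{-1}\sum_kH_n(x,x_k)Y_k$, then $\|1_IS1_J\|$ is at most the largest value of $|H_n|$ at design points in $I\times J$. So (a) bounds this largest remote weight from below as well.

## 5. The order of equivalence

Assume that
$$K\text{ is symmetric and of bounded variation},\quad\int K=1,\quad\int|t|^k|K(t)|\,dt<\infty\ \text{ for all }k. \tag{5.1}$$
Put $\varphi(u)=\int e^{iut}K(t)\,dt$. All derivatives of $\varphi$ are bounded, and $|\varphi(u)|\le C/|u|$. The kernel estimator is
$$(K_hY)(x)=\frac1{nh}\sum_{k=1}^nK\Big(\frac{x-x_k}h\Big)Y_k .$$
Define
$$r=\min\{k\ge1:\ \mu_k\ne0,\ 2p\nmid k\}. \tag{5.2}$$
For nonnegative $K$ we have $r=2$.

The index $r$ is also finite for every compactly supported $K$. Otherwise $\varphi(\omega u)=\varphi(u)$, so $\varphi$ would be of exponential type and bounded on rays at angles $\pi/p<\pi$ apart. By the Phragmén–Lindelöf and Liouville theorems it would be constant, which is impossible.

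We compare $S$ with $K_h$ by way of the periodic problem. Let $R^\circ$ be defined by (3.7), with $u$ and $v$ restricted to the periodic subspace of $W$. In this case the recurrence (3.4) holds for all $k$. So $R^\circ$ is circulant, with eigenvalues
$$\big(1+n^{2p}\sigma(\theta)/\Lambda^{2p}\big)^{-1},\qquad\theta\in(2\pi/n)\mathbb Z\cap(-\pi,\pi].$$

**Lemma 5.1.** *Let $I\subset(0,1)$ be a closed interval, $M\ge1$ an integer and $1\le\Lambda\le\kappa n$. For real $f\in C^M[0,1]$,*
$$\|1_I(f(R)-f(R^\circ))\|\le C_M\Lambda^{-M}\|f\|_{C^M}.$$

*Proof.* Choose $\chi\in C_c^\infty(0,1)$ equal to one near $I$. Let $g$ be supported in $I$ with $\|g\|_n=1$, and put $u=R^{l+1}g$.

By (3.7), $R^\circ R^lg$ is the orthogonal projection of $u$ onto the periodic subspace in the norm $|\cdot|_\Lambda$. Since $\chi u$ is periodic,
$$\|(R-R^\circ)R^lg\|_n\le|(1-\chi)u|_\Lambda\le C2^le^{-c\Lambda}.$$
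For the last inequality, iterate Lemma 3.4(ii) with $b=\pm\eta\Lambda$ for the two sides of $I$, and use Leibniz' rule and Lemma 3.4(i).

Telescoping and $\|R^\circ\|\le1$ give $\|(R^l-(R^\circ)^l)1_I\|\le C2^le^{-c\Lambda}$. As in Lemma 3.4(iii), a polynomial $Q$ of degree at most $k$ then satisfies
$$\|(Q(R)-Q(R^\circ))1_I\|\le C20^ke^{-c\Lambda}\max_{[0,1]}|Q| .$$
Take $k=\lfloor\epsilon\Lambda\rfloor$ with $\epsilon$ small. By Jackson's theorem we can choose $Q$ with $\max|f-Q|\le C_M\Lambda^{-M}\|f\|_{C^M}$. The claim follows on taking adjoints. ∎

**Lemma 5.2.** *Assume (5.1), $r<\infty$ and $nh^{r+1}\to\infty$. Let $\rho$ be smooth, with $0\le\rho\le1$, $\rho=1$ on $[0,1]$ and $\rho=0$ on $[2,\infty)$. Put*
$$F(\lambda)=\varphi\big(nh\,s^{-1}(\lambda/n)\big)\,\rho(h^{r+1}\lambda),$$
*with $F=0$ where the second factor vanishes. The filter $c_{jn}=F(\lambda_{jn})$ satisfies $\|1_I(S-K_h)\|\le Ch^r$ for large $n$.*

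*Proof.* The function $F$ is well defined because $h^{-r-1}=o(n)$. Let $S^\circ$ be the circulant with eigenvalues $F(n\sigma(\theta)^{1/(2p)})$. We compare it first with $K_h$ and then with $S$.

On $[-\pi,\pi]$ we have $\sigma(\theta)\asymp\theta^{2p}$. The eigenvalues of $S^\circ$ therefore equal $\varphi(nh\theta)$ times the cutoff. Where the cutoff differs from one, $|\varphi(nh\theta)|\le Ch^r$.

The periodized kernel estimator $K_h^\circ$ is the circulant with eigenvalues
$$\varphi_n(\theta)=\frac1{nh}\sum_{l\in\mathbb Z}K\Big(\frac l{nh}\Big)e^{il\theta}. \tag{5.3}$$
The step function with these values of $K$ on centered intervals of length $1/(nh)$ is within $C/(nh)$ of $K$ in $L_1$. Its Fourier transform at $nh\theta$ is $\varphi_n(\theta)\sin(\theta/2)/(\theta/2)$. Together with $|\varphi(u)|\le C/|u|$, this gives
$$|\varphi_n(\theta)-\varphi(nh\theta)|\le C/(nh),\qquad|\theta|\le\pi .$$
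Hence $\|S^\circ-K_h^\circ\|\le Ch^r$. The absolute row and column sums of $1_I(K_h^\circ-K_h)$ are at most $\int_{|t|>c/h}|K|+C/(nh)$. We conclude that $\|1_I(S^\circ-K_h)\|\le Ch^r$.

Now let $T$ be the Taylor polynomial of $\varphi$ at zero of degree $r-1$. By (5.2), $T(u)$ is a polynomial in $u^{2p}$. So $F_0(\lambda)=T(h\lambda)\rho(h\lambda)$ is a fixed smooth function of $(1+(h\lambda)^{2p})^{-1}\in[0,1]$. By Lemma 5.1 with $\Lambda=1/h$, it contributes $O(h^r)$ to $\|1_I(S-S^\circ)\|$.

Put $E=F-F_0$ and $u=h\lambda$. By (3.1), the map $u\mapsto nh\,s^{-1}(u/(nh))$ differs from the identity by $O((nh)^{-2p})=O(h^r)$ in $C^{r+1}[0,1]$. Its derivatives of orders $1,\dots,r+1$ are bounded on $[0,2h^{-r}]$. We use Taylor's formula for $u\le1$ and boundedness of the derivatives for $u\ge1$. This gives $|E(\lambda)|\le Ch^r$ for $\lambda\le2$, and
$$|\lambda^lE^{(l)}(\lambda)|\le C\{(h\lambda)^r+(h\lambda)^{r+1}\},\qquad\lambda\ge1,\quad0\le l\le r+1. \tag{5.4}$$

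Decompose
$$E(\lambda)=E(\lambda)\rho(\lambda)+\sum_{\Lambda=2,4,8,\dots}E(\lambda)\{\rho(\lambda/\Lambda)-\rho(2\lambda/\Lambda)\}.$$
The first term is uniformly $O(h^r)$. The term with index $\Lambda$ is supported in $[\Lambda/2,2\Lambda]$, and it vanishes unless $\Lambda\le4h^{-r-1}$. Regard it as a function of $(1+(\lambda/\Lambda)^{2p})^{-1}$. By (5.4) and Lemma 5.1 with $M=r+1$, it contributes at most $C(h^r/\Lambda+h^{r+1})$. There are $O(\log(1/h))$ such terms, and their total is $O(h^r)$. ∎

No other choice of coefficients improves this order.

**Theorem 2.** *Let $p\ge2$ and $x_k=(k-1/2)/n$, and let $I\subset(0,1)$ be a closed interval of positive length. Let $K$ satisfy (5.1), with $r<\infty$ in (5.2). Suppose $h\to0$ and $nh^{r+1}\to\infty$. There are $c,C>0$, depending only on $p,I,K$, with the following properties.*

(a) *For the regression function $m=\psi_{p+1}$ and every bounded filter,*
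$$\|1_I(Sm-K_hm)\|_n\ge ch^r\qquad\text{for all large }n .$$

(b) *There is a bounded filter with $\|1_I(S-K_h)\|\le Ch^r$ for all large $n$.*

*Proof.* Part (b) is Lemma 5.2.

For (a), replacing the sum in $K_hm$ by an integral costs $O(1/(nh))=o(h^r)$, since $K$ has bounded variation. Taylor's formula then gives, uniformly on $I$,
$$K_hm=\sum_{k\le r}\frac{\mu_kh^k}{k!}D^km+o(h^r).$$
If $k<r$ and $\mu_k\ne0$, then $2p$ divides $k$, so $D^km$ is a multiple of $m$. By Lemma 3.1 and boundedness of the filter, $\|Sm-c_{p+1,n}m\|_n=O(1/n)$. Hence, for some real numbers $a_n$,
$$\|1_I(Sm-K_hm)\|_n=h^r\Big\|1_I\Big(a_nm-\frac{\mu_r}{r!}D^rm\Big)\Big\|_n+o(h^r).$$
By Lemma 2.1, the design Gram matrix of $m$ and $D^rm$ on $I$ has a nonsingular limit. The norm on the right is therefore bounded below, whatever the value of $a_n$. ∎

## 6. Remarks

For $p=1$ neither obstruction is present. By Lemma 4.2 of Härdle and Nussbaum (1994), the basis vectors are then the sampled functions $\cos(\pi(j-1)x)$, up to normalization. With $\varphi_n$ from (5.3), the filter $c_{jn}=\varphi_n(\pi(j-1)/n)$ gives exactly the kernel estimator applied to the evenly reflected data. If $K$ has compact support and $h$ is small, both $1_IS1_J$ and $1_I(S-K_h)$ vanish. Periodic splines of any degree have the same property, since their basis diagonalizes every symmetric circulant.

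For cubic splines and $\mu_2\ne0$, the discrepancy in Theorem 2 can be described explicitly. Take $c_{jn}=\varphi(h\lambda_{jn})$ and $m\in W_2^2(0,1)$. The sequence $(\lambda_{jn}^2\langle m,\psi_{jn}\rangle_n)_j$ has $\ell_2$-norm at most $\|m''\|$. It converges termwise to $(\lambda_j^2(m,\psi_j))_j$, whose norm equals $\|m''\|$, so it converges in $\ell_2$. Consequently the coefficients of $h^{-2}(Sm-m)$ converge in $\ell_2$ to those of
$$-\tfrac12\mu_2L^{1/2}m .$$
The corresponding interior limit for the kernel estimator is $\frac12\mu_2m''$. These two functions have the same $L_2$-norm, so the leading integrated squared bias does not distinguish them. They are nevertheless different in general, by Lemma 2.1. A bias correction read off from the kernel can thus be wrong at first order throughout an interior interval. At $h\asymp n^{-1/5}$ this error has the order of the standard deviation.

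Theorem 1 determines the power of $h$ in the exponent, but not the constant in front of it. Its condition $nh^q\to\infty$ holds for every $p\ge2$ when $nh^2\to\infty$. We have not treated bandwidths outside the stated ranges, or nonuniform designs.
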